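# THE PRICE OF LISTWISE DOMAIN INVARIANCE FOR ITEM-WISE ENCODERS IS A TOWER OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to domain adaptation for ranking aligns the distributions of whole lists of features, while encoding and scoring each item separately. We show that this combination can require enormous representations. For every large list length $\ell$, we construct two domains with the same labeling rule and one relevant item per list, on which $\ell$ bits per item rank perfectly. Yet unless the number of bits exceeds a tower of exponentials of height $\ell^{\Omega(1)}$, the source risk, the target risk and the total variation distance between the feature lists sum to at least $1-o(1)$, under MRR and NDCG. For perfect ranking, we find the exact height. With $N$ ordered document types, fixed $\ell\ge3$ and a fixed alignment tolerance in $(0,0.8]$, the worst-case number of bits is an $(\ell-3)$-fold exponential of a quantity between $\Omega(N)$ and $O(N^2)$. The upper bound uses encoders that can recognize the domain and draw randomness from the query and the document. The lower bounds hold against such encoders too.

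## 1 INTRODUCTION

Invariant representation learning seeks features that predict well and have the same distribution on a source and a target domain (Ben-David et al., 2007). For ranking, Xian et al. (2023) argue that the distributions to be matched are those of entire lists. Their bound on the target risk has the form

$$\mathcal E_T(h\circ g)\le \mathcal E_S(h\circ g)+\kappa\, W_1(\mu_S^Z,\mu_T^Z)+\lambda_g^*,\tag{1}$$

where $\mu^Z$ is the law of the feature list, $W_1$ is the Wasserstein distance, and $\lambda_g^*$ is the least joint risk $\mathcal E_S+\mathcal E_T$ of a head on the encoder $g$. They remark that a sufficiently expressive encoder can achieve alignment. Their method, ListDA, trains an encoder against a discriminator that sees the whole list. In their implementation, however, the encoder sees one query-document pair at a time, and the head scores one feature vector at a time.

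How expressive must such an encoder be for the last two terms of (1) to be small together? For classification, the known obstacle is a shift in the label distribution (Zhao et al., 2019). We find an obstacle for ranking that involves no label shift and no constraint on data or computation. A scorer with a limited range cannot preserve the order of the items while hiding which of them are close to each other.

We prove two lower bounds (Section 3). On long lists, an aligned encoder below tower size can be forced to have joint risk nearly 1. On lists of any length $\ell\ge3$, perfect ranking with alignment can require $\ell-3$ iterated exponentials of bits. For example, there are two domains with six items per list and fewer than $2^{21}$ document types on which every perfect ranker with 1024 double-precision features per item leaves the lists at total variation distance above $0.8$. We then give a construction that matches the height $\ell-3$ (Section 4). All proofs are in Appendix A.

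## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{j+1}(x)=2^{\mathrm{tow}_j(x)}$.

**Learning to Rank.** A *domain with $N$ types* is a distribution of tuples $(x_1,\dots,x_\ell)\in[N]^\ell$ that have a unique minimum. The item of smallest type is the only relevant one, and the items are presented in uniformly random order. All such domains therefore share one labeling rule and one label distribution.

Item $i$ consists of a query $q=(a,\omega)$ and a document $d_i=(x_i,v_i)$. Here $a\in\{S,T\}$ names the domain, and $\omega,v_1,\dots,v_\ell$ are uniform on $[0,1]$, independent of each other and of the types. They stand for incidental wording, and supply the encoder with shared and private randomness.

**Definition 1** (Item-wise model). *A $b$-bit item-wise model consists of a measurable encoder $g(q,d)\in\{0,1\}^b$ and a head $h:\{0,1\}^b\to\mathbb R$. Item $i$ receives the score $h(g(q,d_i))$.*

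The model may be chosen with full knowledge of both domains. Ranks are produced either by sorting, with ties broken uniformly, or by the Plackett-Luce (P-L) rule, which repeatedly draws a remaining item with probability proportional to its exponentiated score. Unless specified, the lower bounds cover both rules.

If the relevant item has rank $t$, the reciprocal rank is $1/t$ (its mean is MRR) and the NDCG is $1/\log_2(1+t)$. The *risk* $\mathcal E_a$ is one minus the expected metric on domain $a$.

**Domain Adaptation.** Let $\mu_a^Z$ be the law of $(g(q,d_1),\dots,g(q,d_\ell))$, and let $\Delta=\mathrm{TV}(\mu_S^Z,\mu_T^Z)$. Then $1-\Delta$ is the least sum of the two error probabilities of a domain discriminator. This is the adversarial objective of ListDA under the 0-1 loss.

Alignment is cheap if it is required only of items, or if the encoder reads the whole list.

**Proposition 1.** *For any two domains with $N$ types, some $\lceil\log_2 2N\rceil$-bit item-wise model has zero risk under sorting and the same single-item feature distribution on both domains. An encoder that reads the whole list achieves zero risk under sorting and $\Delta=0$ with one bit per item.*

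## 3 LOWER BOUNDS FOR LISTWISE INVARIANCE

**Theorem 2.** *Let $\ell$ be sufficiently large and $k=\lfloor\ell^{1/220}\rfloor$. There are two domains with at most $2^\ell$ types on which every $b$-bit item-wise model with $b\le\mathrm{tow}_{k-3}(2)$ satisfies*

$$\mathcal E_S+\mathcal E_T+\Delta\ge1-\gamma_k,$$

*where $\gamma_k=O(1/k)$ for MRR and $\gamma_k=O(1/\log k)$ for NDCG.*

Thus an aligned model of this size that is nearly perfect on the source has vanishing utility on the target. The constant 1 is optimal, since the encoder that outputs the type has zero risk under sorting and $\Delta\le1$.

The obstacle persists for real-valued features in any dimension.

**Corollary 3** (Wasserstein version). *On the same domains, let an item-wise encoder take values in a Euclidean set of diameter $\Lambda$, and let an $L$-Lipschitz head score each item, where $L\Lambda+2\le\mathrm{tow}_{k-2}(2)$. Under the P-L rule, with the Euclidean metric on feature lists,*

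$$\mathcal E_S+\mathcal E_T+L\sqrt\ell\;W_1(\mu_S^Z,\mu_T^Z)\ge1-\gamma_k .$$

The coefficient $\kappa$ of Xian et al. (2023) is at least $L\sqrt\ell$. Hence, with $\lambda_g^*$ taken over these heads, the right side of (1) is at least $1-\gamma_k$ for *every* such encoder. Yet this class contains the scorer $-2x\ln\ell$, whose risk is at most $1/\ell$ on both domains.

Theorem 2 is asymptotic, and we have not optimized its exponent. For very small risk, the next result applies to short lists and gives a taller tower.

**Theorem 4.** *For all integers $\ell\ge3$ and $D\ge1$, there are two domains with $21\ell D$ types with the following property. For every integer $R\ge1$, every $b$-bit item-wise model with $b\le\mathrm{tow}_{\ell-3}(R)$ satisfies, under MRR and under NDCG,*

$$\Delta\ge0.9-\frac{6\ell P}{D}-10\ell\sqrt{P(\mathcal E_S+\mathcal E_T)},\qquad P:=4R+3\ell.$$

These two domains differ only in where near-duplicate documents occur. In order of type, the source pairs up positions $(1,2),(3,4),\dots$, and the target pairs up $(2,3),(4,5),\dots$.

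Both theorems rest on one lemma. It finds, in any increasing tuple, two neighbors that are separated by one of a few thresholds computed from the *other* entries. Write $z^{(i)}$ for $z$ with $z_i$ and $z_{i+1}$ removed.

**Lemma 5** (Pivots). *Let $k\ge2$ and $R\ge1$ be integers, and $M=\mathrm{tow}_{k-2}(R)$. There are sets $\Theta_i(y)$ of at most $4R+3k$ integers, indexed by $i\in[k-1]$ and $(k-2)$-tuples $y$, such that every strictly increasing $z\in\{0,\dots,M-1\}^k$ has a "pivot" $i=p(z)$ for which $(z_i,z_{i+1}]$ meets $\Theta_i(z^{(i)})$.*

Under an accurate scorer, a few fixed thresholds rarely cut through a randomly located group of similar documents. The pivot therefore shows the discriminator a boundary between groups.

## 4 CONSTRUCTING LISTWISE INVARIANT REPRESENTATIONS

With enough bits, the conflict between accuracy and alignment disappears.

**Theorem 6.** *Let $\ell\ge3$ and $0<\varepsilon<1$. For any two domains with $N$ types, there is a $b$-bit item-wise model with $\Delta\le\varepsilon$ and*

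$$b\le\mathrm{tow}_{\ell-3}\big(O(N^2\ell^4\varepsilon^{-3}\log(\ell/\varepsilon))\big)$$

*that gives strictly higher scores to smaller types within each list. In particular, both risks are zero under sorting.*

Let $b^*(\ell,N,\varepsilon)$ be the least $b$ such that every two domains with $N$ types admit a $b$-bit item-wise model with $\Delta\le\varepsilon$ and zero risks under sorting.

**Corollary 7** (Exact height). *Fix $\ell\ge3$ and $0<\varepsilon\le0.8$. There are $c,C>0$ such that for all large $N$,*

$$\mathrm{tow}_{\ell-3}(cN)\le b^*(\ell,N,\varepsilon)\le\mathrm{tow}_{\ell-3}(CN^2).$$

Each additional item in the list thus costs exactly one more exponential.

## 5 RELATED WORK

**Domain Adaptation.** Zhao et al. (2019) bound the joint error of invariant classifiers from below in terms of label shift. Xian et al. (2023) note that this result does not cover ranking. Theorem 2 gives a trade-off of the same kind for ranking, although the label distributions coincide. Theorem 6 shows that its cause is representation size.

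**Hiding Everything but the Order.** The closest results are those of Jakobsen (2015) and Gravin et al. (2023). They study a random increasing sequence whose subsequences of equal length all have nearly the same law, and prove tower-type upper and lower bounds on its range as the tolerance tends to zero. Related phenomena appear in order-preserving encryption (Boldyreva et al., 2009) and distribution testing (Diakonikolas et al., 2017).

Those tower lower bounds constrain one exactly increasing map on many subsets at once. Ours need weaker hypotheses: only two distributions are matched, each domain has its own map, the maps need not be monotone, and the tolerance is constant. In Theorem 2, the ranking error may be constant as well.

We borrow three ideas. The case analysis in Lemma 5 builds on the stepping-up method (Erdős et al., 1965). The choice of a random scale in Theorem 2 follows the martingale argument of Feige et al. (2017). The exponentially growing random gaps in Theorem 6 are adapted from Jakobsen (2015) and Gravin et al. (2023). Our base case for that construction uses the fact that there are only two domains, which saves one exponential in $1/\varepsilon$.

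## 6 CONCLUSION

When items are encoded and scored separately, listwise invariance can require tower-size representations on problems that are otherwise easy. These are worst-case results, and they do not contradict the empirical gains of ListDA. They give a reason to let the encoder see the list whenever the discriminator does. We leave open the gap between $N$ and $N^2$ in Corollary 7, and whether Theorem 2 holds with height linear in $\ell$.

## A OMITTED PROOFS

*Proof of Proposition 1.* Let $F_a$ be the distribution function of the type of one item on domain $a$. The number $F_a(x-1)+v(F_a(x)-F_a(x-1))$ is uniform on $[0,1]$ on both domains. Cut $[0,1]$ at all values of $F_S$ and $F_T$, and output the cell containing this number. There are fewer than $2N$ cells, and smaller types almost surely receive strictly earlier cells. For the second claim, output whether the item is relevant. ∎

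*Proof of Lemma 5.* We induct on $k$. For $k=2$, take $p=1$ and $\Theta_1=\{1,\dots,R-1\}$.

Let $k\ge3$. Let $\nu(t)$ be the exponent of 2 in $t$, and for $0\le x<y<M$ put $\delta(x,y)=\max_{x<t\le y}\nu(t)$. This maximum is attained only once, because between two integers with equal $\nu$ lies one with larger $\nu$. Set $e_j=\delta(z_j,z_{j+1})<\mathrm{tow}_{k-3}(R)$. Every run of consecutive $e_j$ then has a unique maximum.

*Case 1: $e$ is increasing.* The function $f(t)=\delta(z_1,t)$ is nondecreasing, and $e=(f(z_2),\dots,f(z_k))$. Put $i=p(e)+1$. Then $z^{(i)}$ contains $z_1$, so it determines $f$ and $e^{(i-1)}$. By induction, some $\theta\in\Theta_{i-1}(e^{(i-1)})$ satisfies $f(z_i)<\theta\le f(z_{i+1})$. The least $t>z_1$ with $f(t)\ge\theta$ lies in $(z_i,z_{i+1}]$.

*Case 2: $e$ is decreasing.* The function $f(t)=\delta(t,z_k)$ is nonincreasing, and $e=(f(z_1),\dots,f(z_{k-1}))$. Let $\bar e$ be $e$ reversed, $j=p(\bar e)$ and $i=k-1-j$. Then $z^{(i)}$ determines $f$ and $\bar e^{(j)}$. Some $\theta\in\Theta_j(\bar e^{(j)})$ satisfies $f(z_{i+1})<\theta\le f(z_i)$. The least $t\ge0$ with $f(t)<\theta$ lies in $(z_i,z_{i+1}]$.

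*Case 3: some three consecutive $e_j$ are not monotone.* Let $i$ be the index of the largest entry in the first such triple. In each subcase, the indicated $t$ is determined by $z^{(i)}$ and lies in $(z_i,z_{i+1}]$.

- If $e_{i-1}<e_i>e_{i+1}$, take the maximizer of $\nu$ on $(z_{i-1},z_{i+2}]$.
- If $e_i>e_{i+2}>e_{i+1}$, take the largest $t\le z_{i+2}$ with $\nu(t)>e_{i+2}$.
- If $e_i>e_{i-2}>e_{i-1}$, take the least $t>z_{i-1}$ with $\nu(t)>e_{i-2}$.

Set $p(z)=i$. Let $\Theta_i(y)$ collect the values $t$ obtained from all $z$ with $p(z)=i$ and $z^{(i)}=y$. It is empty if there is no such $z$.

Let $P_k$ be the largest size of these sets. Cases 1 and 2 each contribute at most $P_{k-1}$ values, and Case 3 at most three. So $P_3\le2R$ and $P_4\le4R+3$. For $k\ge5$, the tuple $y$ has at least three entries. Its consecutive $\delta$-values increase in Case 1 and decrease in Case 2, so only one of these cases contributes. Hence $P_k\le P_{k-1}+3$. ∎

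For the lower bounds, number the distinct values of $h$ by $0,1,\dots$ from highest to lowest, and let $\phi(d)$ be the number given to document $d$. Smaller $\phi$ is better. Each discriminator below uses only the $\phi$-values of the list. Its rule does not depend on the query, so we may fix the query when analyzing it.

*Proof of Theorem 2.* Set

$$s=k^3,\quad n=k^7,\quad B=k^{17},\quad\beta=k^{-37},\quad w=k^{40},\quad H=k^{126},$$

and let $m=\lfloor\ell/(n+1)\rfloor$, $\xi_S=0$, $\xi_T=1/(2n^2)$ and $M=\mathrm{tow}_{k-2}(2)$. Note that $\phi<M$ and $HBw\le\beta\ell$.

**The domains.** The types are the leaves of the complete $B$-ary tree of depth $H$, numbered from left to right, together with one larger dummy type. There are $B^H+1\le2^\ell$ of them. A *document from a node* has a uniform leaf below that node as its type, and a fresh $v$. A list on domain $a$ is generated as follows.

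1. Draw the relevant document $d_0$ from the root. Let $I_0,\dots,I_H$ be the path from the root to its leaf.
2. Draw $w$ *guards* from each sibling to the right of each of $I_1,\dots,I_H$.
3. Choose $r$ uniformly from $\{0,\dots,H-1\}$. Let $C_1,\dots,C_B$ be the children of $I=I_r$, with $I_{r+1}=C_{c_0}$. If $c_0=B$, fill the list with dummies and stop.
4. Draw $c_1,\dots,c_n$ independently and uniformly from $\{c_0+1,\dots,B\}$. *Cluster $j$* consists of $m$ documents from $C_{c_j}$.
5. Add $\lfloor\xi_am\rfloor$ documents from $C_{c_0+1}$, and fill the list with documents from $C_B$.

For large $\ell$, at most $(n+1)m\le\ell$ documents are drawn before filling.

**The discriminator.** Sample $s$ items uniformly with replacement, and let $z_1\le\dots\le z_{2k}$ be the smallest sampled $\phi$-values. If they are not distinct, answer arbitrarily. Otherwise apply Lemma 5 with $R=2$ to $(z_1,\dots,z_k)$ and to $(z_{k+1},\dots,z_{2k})$. This gives thresholds $t$ and $t'$ from the respective sets $\Theta$, lying in the two pivot intervals. Let $A$ and $A'$ count the items of the whole list with $\phi<t$ and $\phi<t'$. Answer $S$ exactly when $A/A'$ is within $1/(8n^4)$ of a fraction with denominator at most $n$.

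**Step 1: a good rank implies that many documents from $I$ are well scored.** Fix the query. For a node $C$, let $F_C(\tau)$ be the probability that a document from $C$ has $\phi<\tau$. Let $Q(C)$ be the largest $\tau\in\{0,\dots,M\}$ with $F_C(\tau)\le\beta$. Define $\Phi(\text{root})=M$. For any other node, let $\Phi(C)$ be the minimum of $\Phi(\text{parent of }C)$ and of $Q(C')$ over the siblings $C'$ to the right of $C$. Put $\rho(C)=F_C(\Phi(C))$ and $\rho=\rho(I)$.

Let $\mathcal W$ be the event that fewer than $k^2$ other items have $\phi\le\phi(d_0)$. Suppose $\phi(d_0)\ge\Phi(I)$. Then $\phi(d_0)\ge Q(C')$ for some node $C'$ that supplies guards. Each of its $w$ guards independently has $\phi\le\phi(d_0)$ with probability above $\beta$. Since $w\beta=k^3$, Chebyshev's inequality gives $\mathcal W$ conditional probability $O(1/k)$.

Given $I$, the document $d_0$ is a document from $I$, so $\mathbb P(\phi(d_0)<\Phi(I),\ \rho<1/k)\le1/k$. Together,

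$$\mathbb P(\mathcal W,\ \rho<1/k)=O(1/k).\tag{2}$$

**Step 2: the children of $I$ behave alike.** Since $\Phi$ does not increase along a path, $Y_j=1-\rho(I_j)$ is a $[0,1]$-valued submartingale. Therefore $\mathbb E(Y_{j+1}-Y_j)^2\le\mathbb EY_{j+1}^2-\mathbb EY_j^2$, and averaging over levels gives $\mathbb E(Y_{r+1}-Y_r)^2\le1/H$.

If some child has $\rho(C_c)<\rho-\beta/B$, this second moment conditional on $I$ is at least $\beta^2/B^3$. So, except with probability $B^3/(\beta^2H)=1/k$, all children satisfy $\rho(C_c)\ge\rho-\beta/B$.

Assume this holds. Put $\tau_0=0$ and $\tau_c=\Phi(C_c)$, so that $\tau_0\le\dots\le\tau_B=\Phi(I)$. We claim that

$$\big|F_{C_c}(\tau_{c'})-\rho\,\mathbb 1[c\le c']\big|\le\beta\qquad(1\le c\le B,\ 0\le c'\le B).\tag{3}$$

For $c>c'$, this follows from $\tau_{c'}\le Q(C_c)$. For $c\le c'$, we have $\rho-\beta/B\le F_{C_c}(\tau_{c'})\le F_{C_c}(\tau_B)$. The $B$ numbers $F_{C_c}(\tau_B)$ average to $\rho$ and are all at least $\rho-\beta/B$, so each is at most $\rho+\beta$. This proves (3).

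Call $[\tau_{c-1},\tau_c)$ *slot $c$*, and call a document from $C_c$ *kept* if its $\phi$-value lies in slot $c$. By (3), it is kept with probability at least $\rho-2\beta$, and lies in another slot with probability at most $3\beta$. Otherwise it has $\phi\ge\tau_B$.

**Step 3: the thresholds avoid the clusters.** Condition on $d_0$ and $r$ such that (3) holds, $\rho\ge1/k$ and $B-c_0\ge B/k$. The last condition fails with probability $1/k$.

Except with probability $O(s^2/n)=O(1/k)$, the sample consists of one document from each of $s$ distinct clusters. Condition on such a choice of sample positions. Each of the following events fails with probability $O(1/k)$.

(a) *The $c_j$ are distinct.* The failure probability is at most $n^2k/B$.

(b) *At least $2k$ sampled documents are kept, and none lies in a slot other than its own.* Use $s(\rho-2\beta)\ge k^2/2$ with Chebyshev's inequality, and the union bound $3\beta s$.

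(c) *For every $c<B$, the number of items with $\phi<\tau_c$ is within $O(\beta\ell)$ of $\rho$ times the number of documents drawn from $C_1,\dots,C_c$ in stages 4 and 5.* Given the $c_j$, apply (3) and Hoeffding's inequality, with total failure probability at most $2Be^{-2\beta^2\ell}$. The guards and $d_0$ contribute $O(\beta\ell)$.

(d) *For every cluster $j$ and every pair of sampled documents, the following set misses slot $c_j$.* Remove from the sample the pair and any document of cluster $j$. Sort the remaining values as $y_1\le y_2\le\cdots$, and take

$$\bigcup_{i=1}^{k-1}\big(\Theta_i(y_1,\dots,y_{k-2})\cup\Theta_i(y_{k+1},\dots,y_{2k-2})\big).$$

This set has $O(k^2)$ elements and is independent of $c_j$, which is uniform on at least $B/k$ values. The union bound is $O(ns^2k^3/B)=O(1/k)$.

Assume (a)–(d). Then $z_1,\dots,z_{2k}$ belong to kept documents in distinct slots. Let $(z_i,z_{i+1}]$ be the pivot interval containing $t$, and let $c$ be the slot of $t$.

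Suppose $c=c_j$ for some cluster $j$. A sampled document of cluster $j$ is either in the pivot pair or not kept, since otherwise its value would lie strictly between $z_i$ and $z_{i+1}$. So the removal in (d) leaves the other $2k-2$ smallest values in place, and $t$ belongs to the set in (d). This is a contradiction.

Hence $c$ is the slot of no cluster. It lies strictly between two cluster slots, so $c_0+1<c<B$, and stages 4 and 5 draw nothing from $C_c$. Apply (c) at $\tau_{c-1}$ and $\tau_c$, and argue in the same way for $t'$. As $\beta\ell/(\rho m)=O(k^{-29})$, we get

$$A=\rho m\big(J+\xi_a+O(k^{-29})\big),\qquad A'=\rho m\big(J'+\xi_a+O(k^{-29})\big),$$

where $J$ and $J'$ count the clusters in earlier slots, and $1\le J<J'\le n$.

**Step 4: the ratio reveals the domain.** We have $A/A'=(J+\xi_a)/(J'+\xi_a)+o(n^{-4})$. On the source, the answer is therefore $S$. On the target,

$$\frac{J+\xi_T}{J'+\xi_T}-\frac J{J'}=\frac{\xi_T(J'-J)}{J'(J'+\xi_T)}\in\Big[\frac1{4n^4},\frac1{2n^2}\Big].$$

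Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so the answer is $T$. With (2), the discriminator is correct on each domain with probability at least $\mathbb P(\mathcal W)-O(1/k)$.

Outside $\mathcal W$, at least $k^2$ other items score as high as $d_0$. Under either ranking rule, each of the first $k$ positions then goes to $d_0$ with probability at most $1/(k^2-k)$. So the expected metric outside $\mathcal W$ is $O(1/k)$ for MRR and $O(1/\log k)$ for NDCG. The error probability on domain $a$ is thus at most $\mathcal E_a+\gamma_k/2$. The two error probabilities sum to at least $1-\Delta$. ∎

*Proof of Corollary 3.* For $u\in[0,1]$, the rounded head $\lfloor h+u\rfloor$ takes at most $L\Lambda+2$ values. Run the preceding proof with $\phi$ defined from it. Only the last paragraph changes. The $k^2$ competitors now have P-L weight at least $1/e$ times that of $d_0$, which costs a constant factor. Thus $\mathcal E_S+\mathcal E_T+\Delta_u\ge1-\gamma_k$, where the risks are those of $h$, and $\Delta_u$ is the total variation distance between the rounded score lists.

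For uniform $u$, two scores round differently with probability at most their distance. So, for any coupling $(Z,Z')$ of the feature lists,

$$\mathbb E_u\Delta_u\le\mathbb E\sum_i|h(Z_i)-h(Z'_i)|\le L\sqrt\ell\;\mathbb E\|Z-Z'\|_2 .$$

Take the infimum over couplings. ∎

*Proof of Theorem 4.* **The domains.** Call $i\in[\ell-1]$ a *twin index* if it is odd on the source, or even on the target. Let $K=20\ell D$, and draw $x_1$ uniformly from $[K]$. Set $x_{i+1}-x_i=1$ at twin indices. The other gaps, called *long*, are independent and uniform on $[D]$. They split the list into blocks of one or two items. There are at most $\ell/2$ gaps of each kind, and every $x_j$ takes any given value with probability at most $1/K$.

**The discriminator.** Sort the $\phi$-values as $z_1\le\dots\le z_\ell$. If $z_i=z_{i+1}$ for some $i$, take the first such $i$ and name the domain in which it is a twin index. Otherwise apply Lemma 5 with $k=\ell$, and name the domain in which $p(z)$ is *not* a twin index.

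**Inversions.** Fix the domain and the query. The types in a list are distinct, so we may also draw and fix one value of $v$ for each type. Now $\phi$ is a function of the type. Put

$$\eta=\mathbb P\big(\phi(x_j)\le\phi(x_1)\text{ for some }j>1\big),\qquad\iota(x)=\#\{e\in[D]:\phi(x+e)\le\phi(x)\}.$$

On the event defining $\eta$, the relevant item misses first place with probability at least $1/2$, and either metric then loses at least $1/3$. Hence the mean of $\eta$ over the fixed quantities is at most $6\mathcal E_a$.

The list contains the type $x_1+G'$ for some $G'$ that is uniform on $[D]$ and independent of $x_1$. Indeed, let $G$ be the first long gap. If 1 is not a twin index, take $G'=G$. Otherwise take $G'=G+1$ when $G<D$, and $G'=1$ when $G=D$. Consequently,

$$\sum_{x\le K}\iota(x)\le KD\eta.\tag{4}$$

Let $\mathcal G$ be the event that $x_\ell\le K$ and that all $\phi$-values of each block are smaller than all those of the next. Across a long gap $G$ there are at most four pairs to compare, with type differences $G,G+1,G+1,G+2$. The smaller type in each pair is independent of $G$. By (4), a pair with difference $G+e$ is misordered or tied, with its smaller type in $[K]$, with probability at most $\eta+e/D$. Also $\mathbb P(x_\ell>K)\le\ell D/K$. Therefore

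$$\mathbb P(\mathcal G^c)\le1/20+2\ell\eta+2\ell/D.\tag{5}$$

**Twins are rarely separated.** On $\mathcal G$, ties occur only at twin indices. An error therefore requires the pivot to be a twin index $i$. In that case, a threshold in $\Theta_i(y)$ separates $\phi(x_i)$ from $\phi(x_i+1)$, where $y$ lists the other $\ell-2$ values in order. Here $t$ *separates* two numbers if exactly one of them is less than $t$.

Fix a twin index $i$ and condition on the other $\ell-2$ types. This fixes $\Theta_i(y)$. All possible tuples of types are equally likely, so $x_i$ is uniform on an interval $J$ with $|J|\le D$.

Moreover, $\mathbb E[1/|J|]$ is the number of possible conditionings divided by the number of tuples. This ratio is $(K+D-1)/(KD)$ for $i=1$, is $1/D$ for $i=\ell-1$, and is $(2D-1)/D^2$ otherwise. So $\mathbb E[1/|J|]\le2/D$. Put $V=\sum_{x\in J\cap[K]}\iota(x)$. By (4),

$$\mathbb E[V/|J|]=\mathbb E\big[\iota(x_i)\mathbb 1[x_i\le K]\big]\le D\eta.$$

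Let $n$ count the $x\in J\cap[K]$ for which some threshold separates $\phi(x)$ from $\phi(x+1)$. Classify these $x$ by their parity and by one such threshold $t$. There are at most $2P$ classes, of sizes $n_c$.

Two members $x<x'$ of a class yield $u\in\{x,x+1\}$ and $u'\in\{x',x'+1\}$ with $\phi(u)\ge t>\phi(u')$. Here $u\in J\cap[K]$ and $1\le u'-u\le D$, so $V$ counts the pair $(u,u')$. Each such pair arises at most once per parity. Thus $\sum_c\binom{n_c}2\le2V$. Using $n_c\le1+\sqrt{2\binom{n_c}2}$ and Cauchy-Schwarz, we get $n\le2P+\sqrt{8PV}$.

By Cauchy-Schwarz again, the probability that $x_i\le K$ and the twins are separated is

$$\mathbb E\frac n{|J|}\le\frac{4P}D+\sqrt{8P\cdot\frac2D\cdot D\eta}=\frac{4P}D+4\sqrt{P\eta}.$$

Sum over twin indices and add (5). Since $P\ge13$, the error probability is at most $1/20+3\ell P/D+\frac83\ell\sqrt{P\eta}$. Averaging over the fixed quantities and adding the two domains gives

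$$1-\Delta\le0.1+\frac{6\ell P}D+\frac83\ell\sqrt{12P(\mathcal E_S+\mathcal E_T)},$$

and $\frac83\sqrt{12}<10$. ∎

The example in Section 1 takes $\ell=6$, $R=2$ and $D=10^4$, for which $\mathrm{tow}_3(2)=1024\cdot64$.

*Proof of Theorem 6.* Let $r=\lceil3\ell^2/\varepsilon\rceil$ and $N'=rN$. Refine the type of $(x,v)$ to $r(x-1)+\lceil rv\rceil\in[N']$. A list has a repeated refined type with probability at most $\varepsilon/6$. So conditioning both domains on distinctness changes $\Delta$ by at most $\varepsilon/3$. Let $X^S$ and $X^T$ be independent sorted tuples from the conditioned laws.

We use $\omega$ to generate a strictly increasing random map $\psi_a$ for each domain. The encoder applies $\psi_a$ to the refined type, and the head negates the result. Lists are uniformly shuffled, so it suffices to align the sorted tuples $\psi_S(X^S)$ and $\psi_T(X^T)$.

**Aligning two coordinates.** Let $G^a=X^a_\ell-X^a_{\ell-1}$. Define

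$$\psi_S(x)=G^Tx+U,\qquad\psi_T(x)=G^Sx+U,$$

with $U$ independent and uniform on $[\lceil3N'^2/\varepsilon\rceil]$. Each multiplier is independent of the list being encoded, so it can be sampled from $\omega$.

On both domains, the last two encoded values differ by $G^SG^T$. Given $X^S$ and $X^T$, the smaller of them is $U$ plus a number in $[N'^2]$. So the laws of the last two coordinates are within $\varepsilon/3$. The range is contained in $[M_0]$ for some $M_0=O(N'^2/\varepsilon)$.

**Aligning one more coordinate.** Let $A=\lceil24\ell/\varepsilon\rceil$. Given the current range $[M]$, define

$$\Psi(z)=U'+\sum_{t=1}^zW_t\qquad(0\le z\le M),$$

with fresh independent $U'$ uniform on $[A^M]$ and $W_t$ uniform on $[A^t]$. Fix $z_0<z_1<\dots<z_j$ in $[M]$. We claim that the laws of

$$(\Psi(z_0),\Psi(z_1),\dots,\Psi(z_j))\quad\text{and}\quad(\Psi(0),\Psi(z_1),\dots,\Psi(z_j))$$

are within $4/A$. Condition on all $W_t$ with $t\ne z_1$, and put $\sigma=\sum_{t\le z_0}W_t\le2A^{z_1-1}$. The first tuple equals the second evaluated at $(U'+\sigma,W_{z_1}-\sigma)$. These shifts cost at most $\sigma/A^M+\sigma/A^{z_1}\le4/A$, as claimed.

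The second law does not depend on $z_0$. Hence, if the last $j$ coordinates of the two domains are within distance $\zeta$, composing both maps with $\Psi$ brings the last $j+1$ within $\zeta+8/A$. After $\ell-2$ rounds, all coordinates are covered at an added cost of at most $\varepsilon/3$. Thus $\Delta\le\varepsilon$.

**Size.** With $\alpha=\lceil\log_23A\rceil$, the ranges satisfy $M_{j+1}\le3A^{M_j}\le2^{\alpha M_j}$. Since $2\alpha\le2^\alpha$, induction gives $2\alpha M_j\le\mathrm{tow}_j(2\alpha M_0)$. So $\mathrm{tow}_{\ell-3}(2\alpha M_0)$ bits suffice. ∎

*Proof of Corollary 7.* The upper bound is Theorem 6. For the lower bound, apply Theorem 4 with $D=\lfloor N/(21\ell)\rfloor$ and $R=\lfloor D/(300\ell)\rfloor$. For large $N$, we have $6\ell P/D\le0.08+18\ell^2/D<0.1$. So every zero-risk model with $b\le\mathrm{tow}_{\ell-3}(R)$ has $\Delta>0.8$. ∎
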